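# The Exact Step Size Range of PG-ExtraPush for Decentralized Composite Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when PG-ExtraPush, a fixed-step proximal gradient algorithm for directed networks, converges. The smooth local terms are strongly convex, and the nonsmooth terms are closed convex functions that may differ between agents. We describe a network by two numbers $0\le\beta\le\theta<1$, where $\beta$ measures the failure of reversibility. Let $\mu$ and $L$ be the weighted curvature bounds. The algorithm converges for all networks and problems with these parameters if and only if its step size $\alpha>0$ satisfies
$$\frac{\sqrt{9\beta^2+16\beta}-3\beta}{4\mu}\le\alpha<\frac{4-3\theta}{2L}.$$
The rate is linear for piecewise linear-quadratic nonsmooth terms, including polyhedral constraints. For general finite-valued terms the error is $o(t^{-1/2})$, and this exponent is sharp on every network. Every nonreversible mixing matrix admits a problem on which all step sizes fail. With sufficiently large self-weights, however, any given $\alpha<2/L$ works on any strongly connected graph.

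## 1. Introduction

A directed, strongly connected network of $n\ge2$ agents is to solve
$$\operatorname*{minimize}_{x\in\mathbb R^p}\ \sum_{i=1}^n\big(s_i(x)+r_i(x)\big).\tag{1.1}$$
Agent $i$ can evaluate the gradient of $s_i$ and the proximal map of $r_i$. Typical choices of $r_i$ are sparsity penalties and indicators of private constraint sets.

For undirected networks, PG-EXTRA [2] solves (1.1) with a fixed step size, and Li and Yan [3] found its optimal step size bound. When the $r_i$ differ, strong convexity does not give a dimension-independent linear rate [4]. Linear rates are known for related methods under piecewise linear-quadratic structure [5] or an error bound [6].

For directed networks, ExtraPush [7], DEXTRA [8] and Push-DIGing [10] treat smooth problems, and SONATA [11] allows a common nonsmooth term. Methods for agent-specific terms use inner consensus loops [12, 13], or dual ascent with proximal maps of whole local objectives [14]. The single-loop method DAGP [15] has an ergodic sublinear rate under an implicit spectral condition. The step size intervals in [7, 8] are only sufficient conditions, and Yuan et al. [9] gave a five-node example for which no step size works.

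Zeng, He and Wang [1] introduced PG-ExtraPush for (1.1). Their main result [1, Theorem 3] asserts a linear rate for step sizes in a certain interval, assuming quasi-strong convexity and bounded subgradients. As printed, its conditions cannot be met. In their notation, the condition on $\bar\eta>0$ forces $\bar\mu>\sqrt{6c_1}\,\bar L$, while the definitions give $c_1\ge1$ and $\bar\mu\le\mu_s\le L_s\le\bar L$.

We replace that theorem by a sharp one, without changing the algorithm. The advances are as follows.

1. **On the step size.** We give an explicit interval that is necessary and sufficient for worst-case convergence. To our knowledge, this is new even for ExtraPush and DEXTRA. For symmetric matrices it reduces to the bound of [3].
2. **On the network.** A convergent step size exists for every problem exactly when the mixing matrix is reversible. Thus, for composite problems, the failure found in [9] occurs for every nonreversible matrix.
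3. **On the rate.** We need neither bounded subgradients nor a positive definiteness assumption. We obtain a linear rate on directed networks under the error bound used for undirected networks in [6], and the sharp exponent without it.

One hypothesis is stronger than in [1]: we assume strong convexity in place of quasi-strong convexity. Section 5.2 shows that our theorem is false under the weaker hypothesis.

The proof uses Zames–Falb multipliers [16, 17], which have been applied to optimization algorithms in [18]. Related quadratic constraints are used for decentralized methods in [19], and [15] also bounds whole trajectories without a Lyapunov function. The new ingredient here is an explicit pair of multipliers that is tight at both ends of the interval.

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 states and proves the results, Section 5 gives examples, and Section 6 concludes.

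**Notation.** The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $A,\theta,\beta,\alpha,\mu,L$, which are introduced below.

## 2. Problem reformulation

### 2.1 Network

The mixing matrix $A\in\mathbb R^{n\times n}$ is nonnegative. For $i\ne j$, $A_{ij}>0$ exactly when $j$ sends to $i$.

**Assumption 1.** The graph is strongly connected, $\mathbf 1^TA=\mathbf 1^T$, and $A_{ii}>0$ for all $i$.

Let $\mathbf w^t=A^t\mathbf 1>0$. The Perron–Frobenius theorem gives $\mathbf w>0$ and $\gamma\in(0,1)$ with
$$A\mathbf w=\mathbf w,\qquad \mathbf 1^T\mathbf w=n,\qquad|\mathbf w^t-\mathbf w|\le C\gamma^t.$$
Put
$$D^t=\operatorname{diag}(\mathbf w^t),\qquad D=\operatorname{diag}(\mathbf w),\qquad\bar A=\tfrac12(I+A),\qquad K=\tfrac12(I-D^{-1}AD).$$
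For real or complex matrices with $n$ rows, we use the weighted inner product $\langle\mathbf x,\mathbf y\rangle=\sum_{i,j}w_ix_{ij}\overline{y_{ij}}$ and its norm $\|\cdot\|$. The orthogonal projection onto matrices with equal rows is $\Pi=\mathbf 1\mathbf w^T/n$. Write $\mathbf x_\perp=\mathbf x-\Pi\mathbf x$.

The matrix $A$ is *reversible* if $A_{ij}w_j=A_{ji}w_i$ for all $i,j$, that is, if $K$ is self-adjoint. A single one-way link makes $A$ nonreversible.

The numerical range $W=\{\langle Kv,v\rangle:v\in\mathbb C^n,\ \|v\|=1\}$ is convex by the Toeplitz–Hausdorff theorem. For $0<\theta<1$ and $0\le\beta\le\theta$, we say that $A$ has **type $(\theta,\beta)$** if $W$ lies in the ellipse
$$\mathcal E(\theta,\beta)=\{a+\mathrm ib:\ 0\le a\le\theta,\ \ b^2\le\beta a(1-a/\theta)\}.$$

**Property 1.** *Under Assumption 1, the following hold.*

(i) *$\operatorname{Re}\langle K\mathbf x,\mathbf x\rangle\ge c\|\mathbf x_\perp\|^2$, and $|k|\le C\operatorname{Re}k$ for $k\in W$.*

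(ii) *$A$ has type $(\theta,\theta)$ whenever $1-\min_iA_{ii}\le\theta<1$.*

(iii) *A reversible $A$ has type $\big((1-\lambda_{\min}(A))/2,\,0\big)$.*

**Proof.** The matrix $P=D^{-1}AD$ satisfies $P\mathbf 1=\mathbf 1$ and $\mathbf w^TP=\mathbf w^T$. Hence $K\Pi=\Pi K=0$ and
$$\operatorname{Re}\langle Kv,v\rangle=\tfrac14\sum_{i,j}w_iP_{ij}|v_i-v_j|^2.$$
Connectivity gives (i). For (ii), write $P=(1-\theta)I+\theta Q$. Then $Q$ is row stochastic and $\mathbf w^TQ=\mathbf w^T$, so $\|Q\|\le1$ by Jensen's inequality. Thus $W$ lies in the disc $|k-\theta/2|\le\theta/2$, which is $\mathcal E(\theta,\theta)$. Part (iii) follows from the spectral theorem. $\square$

### 2.2 Problem with matrix notation

Row $x_{(i)}$ of $\mathbf x\in\mathbb R^{n\times p}$ is the copy of $x$ held by agent $i$. The matrix $\nabla\mathbf s(\mathbf x)$ has rows $\nabla s_i(x_{(i)})$. We write $\mathbf g\in\partial\mathbf r(\mathbf x)$ if $g_{(i)}\in\partial r_i(x_{(i)})$ for all $i$.

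For a minimizer $x^*$ of (1.1), put $\mathbf x^*=\mathbf 1(x^*)^T$ and
$$\mathcal L^*=\{\mathbf g\in\partial\mathbf r(\mathbf x^*):\ \mathbf 1^T(\nabla\mathbf s(\mathbf x^*)+\mathbf g)=0\}.$$

## 3. The Algorithm

### 3.1 PG-ExtraPush

Let $r_i^t(z)=w_i^tr_i(z/w_i^t)$. The algorithm of [1] starts from any $\mathbf z^0=\mathbf x^0$ and sets $\mathbf z^{1/2}=A\mathbf z^0-\alpha\nabla\mathbf s(\mathbf x^0)$. For $t\ge1$ it computes
$$\begin{aligned}
z^t_{(i)}&=\operatorname{prox}_{\alpha r_i^t}\big(z^{t-1/2}_{(i)}\big),\qquad\mathbf x^t=(D^t)^{-1}\mathbf z^t,\\
\mathbf z^{t+1/2}&=A\mathbf z^t+\mathbf z^{t-1/2}-\bar A\mathbf z^{t-1}-\alpha\big(\nabla\mathbf s(\mathbf x^t)-\nabla\mathbf s(\mathbf x^{t-1})\big).
\end{aligned}$$
For convex $r_i$, the proximal step is equivalent to
$$\mathbf g^t:=(\mathbf z^{t-1/2}-\mathbf z^t)/\alpha\in\partial\mathbf r(\mathbf x^t).$$
Therefore, for $t\ge2$,
$$\mathbf z^t=2\bar A\mathbf z^{t-1}-\bar A\mathbf z^{t-2}-\alpha\big(\nabla\mathbf s(\mathbf x^{t-1})-\nabla\mathbf s(\mathbf x^{t-2})+\mathbf g^t-\mathbf g^{t-1}\big).\tag{3.1}$$
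Summing and using the initialization gives, for $t\ge1$,
$$\mathbf z^t=\bar A\mathbf z^{t-1}+\tfrac12(A-I)\sum_{l=0}^{t-1}\mathbf z^l-\alpha\nabla\mathbf s(\mathbf x^{t-1})-\alpha\mathbf g^t.\tag{3.2}$$
In particular,
$$\mathbf 1^T\big(\mathbf z^t-\mathbf z^{t-1}+\alpha\nabla\mathbf s(\mathbf x^{t-1})+\alpha\mathbf g^t\big)=0.\tag{3.3}$$

### 3.2 Special cases

For symmetric $A$ the algorithm is PG-EXTRA, and for $r_i\equiv0$ it is ExtraPush. Suppose that $r_i\equiv0$, $A$ is doubly stochastic, and $\alpha\nabla s_i(x)=\sigma x$. Along an eigenvector of $K$ with eigenvalue $k$, the recursion (3.1) then has characteristic polynomial
$$\chi_{\sigma,k}(\lambda)=(\lambda-1)(\lambda-1+\sigma)+k(2\lambda-1).\tag{3.4}$$

## 4. Convergence Analysis

### 4.1 Assumptions

**Assumption 2 (existence of a solution).** Problem (1.1) has a minimizer $x^*$, and $\mathcal L^*\ne\emptyset$.

**Assumption 3 (objective functions).** Each $r_i$ is proper, closed and convex. For some $0<\mu\le L$, each $s_i$ is $\mu w_i$-strongly convex and has an $Lw_i$-Lipschitz gradient.

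If $s_i$ has constants $\mu_i,L_i$, take $\mu=\min_i\mu_i/w_i$ and $L=\max_iL_i/w_i$. The minimizer is unique. Assumption 2 follows from Assumption 3 when the domains of the $r_i$ have a common interior point.

The next condition is used only for the linear rate. It is the composite form of [6, Assumption 4], and Section 5.1 verifies it for piecewise linear-quadratic $r_i$.

**Assumption 4 (error bound).** There is $H\ge0$ such that, for all $\mathbf x$ near $\mathbf x^*$ and all $\mathbf g\in\partial\mathbf r(\mathbf x)$,
$$\operatorname{dist}(\mathbf g,\mathcal L^*)\le H\big(\|\mathbf x-\mathbf x^*\|+|\mathbf 1^T(\nabla\mathbf s(\mathbf x^*)+\mathbf g)|\big).$$

### 4.2 Main Results

Define
$$\underline\sigma(\beta)=\frac{\sqrt{9\beta^2+16\beta}-3\beta}4,\qquad\bar\sigma(\theta)=2-\frac32\theta.$$
The first number is the nonnegative root of $2\sigma^2=\beta(2-3\sigma)$. For every type, $\underline\sigma(\beta)\le\sqrt\beta$ and $\underline\sigma(\beta)<\frac12<\bar\sigma(\theta)$.

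**Theorem 1 (convergence and rates).** *Let Assumptions 1–3 hold, let $A$ have type $(\theta,\beta)$, and let $\alpha>0$ satisfy*
$$\frac{\underline\sigma(\beta)}\mu\le\alpha<\frac{\bar\sigma(\theta)}L.\tag{4.1}$$
*Then the following hold for every initial point.*

(i) *$\mathbf x^t\to\mathbf x^*$.*

(ii) *If the domains of the $r_i$ have a common interior point, then $\|\mathbf x^t-\mathbf x^*\|=o(t^{-1/2})$.*

(iii) *Under Assumption 4, $\|\mathbf x^t-\mathbf x^*\|^2=O\big((1-c/(1+H)^2)^t\big)$, where $c\in(0,1)$ depends only on $A,\theta,\beta,\alpha,\mu,L$.*

For reversible $A$, condition (4.1) becomes $0<\alpha<(5+3\lambda_{\min}(A))/(4L)$. For a general $A$, Property 1(ii) supplies a type from the self-weights alone.

**Corollary 1 (every graph).** *Let $A_0$ and the problem satisfy Assumptions 1–3, and let $0<\alpha<2/L$. The conclusions of Theorem 1 hold for $A=(1-\theta)I+\theta A_0$ whenever*
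$$0<\theta<\min\{1,\ (\alpha\mu)^2,\ \tfrac23(2-\alpha L)\}.$$

Indeed, $A$ has the same vector $\mathbf w$ as $A_0$ and has type $(\theta,\theta)$, so (4.1) holds.

The next theorem shows that no step size can be added to (4.1).

**Theorem 2 (necessity).** *Fix a type $(\theta,\beta)$, numbers $0<\mu\le L$, and $\sigma_0<\underline\sigma(\beta)$. Let $r_i\equiv0$ and $s_i(x)=(\mu x_1^2+Lx_2^2)/2$. There is a doubly stochastic $A$ of type $(\theta,\beta)$, satisfying Assumption 1, with the following property. If $\alpha\mu\le\sigma_0$ or $\alpha L\ge\bar\sigma(\theta)$, then $\mathbf x^t\not\to\mathbf x^*$ for almost every $\mathbf z^0$.*

Theorem 2 concerns the worst network of a given type. The last two theorems apply to each individual network.

**Theorem 3 (reversibility).** *Let Assumption 1 hold. If $A$ is reversible, then on every problem satisfying Assumptions 2–3, PG-ExtraPush converges for all sufficiently small $\alpha>0$. If $A$ is not reversible, there is one such problem on which, for every $\alpha>0$, the iterates are unbounded for almost every $\mathbf z^0$. Its $s_i$ are quadratic and its $r_i$ are indicators of subspaces.*

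**Theorem 4 (sharp exponent).** *Let $A$ satisfy Assumption 1 and have type $(\theta,\beta)$. Let $\mu=L$, and let $\alpha>0$ satisfy (4.1). For each $a>1/2$ there is a problem in $\mathbb R^2$ satisfying Assumptions 2–3, with uniformly bounded subgradients of the $r_i$, for which the iterates from $\mathbf z^0=0$ obey*
$$\limsup_{t\to\infty}t^a\|\mathbf x^t-\mathbf x^*\|=\infty.$$

Thus bounded subgradients cannot replace Assumption 4 in Theorem 1(iii) on any network.

### 4.3 Proofs

#### 4.3.1 Proof of Theorem 1

We first prove a scalar inequality on the unit circle. Parseval's identity turns it into an inequality for finitely supported sequences. Applying this to finite pieces of the trajectory gives boundedness, and then a tail estimate that implies all three conclusions.

**Lemma 1.** *There are $0<\beta_1\le\theta_1<1$ and $\lambda>1$ such that*
$$\underline\sigma(\beta_1)\le\alpha\mu,\qquad\alpha L<\bar\sigma(\theta_1),\qquad\lambda W\subset\mathcal E(\theta_1,\beta_1).$$

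**Proof.** Choose $\theta<\theta_0<\theta_1<1$ with $\alpha L<\bar\sigma(\theta_1)$. If $\beta=0$, put $\beta_0=0$ and take $\beta_1>0$ small. Otherwise put $\beta_1=\beta$ and
$$\beta_0=\sup\Big\{\frac{b^2}{a(1-a/\theta_0)}:\ a+\mathrm ib\in W,\ a>0\Big\}.$$
The quotient is $O(a)$ by Property 1(i). It is also at most $\beta(1-a/\theta)/(1-a/\theta_0)$, which decreases strictly from $\beta$ as $a$ increases. Hence $\beta_0<\beta_1$.

In both cases $\lambda W\subset\lambda\mathcal E(\theta_0,\beta_0)=\mathcal E(\lambda\theta_0,\lambda\beta_0)$. Take $\lambda>1$ close to $1$. $\square$

Set
$$m=\underline\sigma(\beta_1),\qquad\delta=\frac{2m}{\beta_1},\qquad\tau=\frac\delta{1+\delta},\qquad\ell=2-m-\frac32\theta_1.$$
These numbers are positive, and the equation for $\underline\sigma$ gives $m(\delta+3)=2$. For $|\zeta|=1$, write $d=1-\zeta$ and $y=\operatorname{Re}d\in[0,2]$. Then
$$|d|^2=2y,\qquad d^2=2yd-2y,\qquad(\operatorname{Im}d)^2=y(2-y).\tag{4.2}$$

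**Lemma 2.** *For all $|\zeta|=1$ and $k\in W$,*
$$\Psi(k):=\operatorname{Re}\Big\{(1+\delta\bar d)\big[md+(1-m)d^2+(1-d^2)k\big]\Big\}-\ell\big(\delta+\tfrac12\big)y^2\ \ge\ c\,(y+\operatorname{Re}k).$$

**Proof.** By (4.2) and $m(\delta+3)=2$,
$$\operatorname{Re}\{(1+\delta\bar d)(md+(1-m)d^2)\}=m\delta y+m(1+\delta)^2y^2.$$
Also $(1+\delta\bar d)(1-d^2)=X+\mathrm iY$, where
$$X=1+(\delta+2)y-2(1+\delta)y^2,\qquad Y=-\big(\delta+2(1+\delta)y\big)\operatorname{Im}d.$$
Since $2-m=m(\delta+2)$, we obtain $\Psi(a+\mathrm ib)=U_0+aX-bY$ with
$$U_0=m\delta y(1-y/2)+\tfrac34\theta_1(2\delta+1)y^2.$$
Put $\kappa=\theta_1/\beta_1\ge1$ and
$$a_1=\frac{3\kappa(2\delta+1)}{2\delta^2}-\frac12,\qquad a_2=\delta+\frac52+\frac{\delta^2}{2\kappa},\qquad a_3=2+\frac2\delta.$$
Using $\theta_1=2\kappa m/\delta$, we have
$$U_0=m\delta y(1+a_1y)\ge cy,\qquad U_1:=U_0+\theta_1X=\theta_1(1-y/2)(1+a_2y)\ge0.$$
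Consequently,
$$4U_0U_1-\theta_1\beta_1Y^2=2\theta_1m\delta\,y(2-y)\big[(1+a_1y)(1+a_2y)-(1+a_3y)^2\big].$$

The bracket is $y$ times an affine function of $y$. To show that it is nonnegative on $[0,2]$, it suffices to check its derivative at $0$ and its value at $2$. Since $\kappa\ge1$ and $\frac{\kappa}{2\delta^2}+\frac{\delta^2}{2\kappa}\ge1$, the derivative is
$$\frac{3\kappa}\delta+\frac{3\kappa}{2\delta^2}+\frac{\delta^2}{2\kappa}+\delta-2-\frac4\delta\ \ge\ \frac{(\delta-1)^2(\delta+1)}{\delta^2}\ge0.$$
The value at $2$ is
$$\frac{3(2\delta+1)\big(\delta^2+\kappa(2\delta+6)\big)-(5\delta+4)^2}{\delta^2}\ \ge\ \frac{2(\delta-1)^2(3\delta+1)}{\delta^2}\ge0.$$
Thus $4U_0U_1\ge\theta_1\beta_1Y^2$. For $a+\mathrm ib\in\mathcal E(\theta_1,\beta_1)$, the arithmetic–geometric mean inequality gives
$$\Psi(a+\mathrm ib)=\Big(1-\frac a{\theta_1}\Big)U_0+\frac a{\theta_1}U_1-bY\ge\Big(\sqrt{\beta_1a(1-a/\theta_1)}-|b|\Big)|Y|\ge0.$$

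Now let $k=a+\mathrm ib\in W$. By Lemma 1,
$$\Psi(k)=(1-\lambda^{-1})U_0+\lambda^{-1}\Psi(\lambda k)\ge cy.$$
Moreover $X\ge1-Cy$, $Y^2\le Cy$ and $b^2\le a\le1$, so $\Psi(k)\ge a/2-Cy$. A suitable convex combination of these two bounds proves the lemma. $\square$

For a finitely supported sequence $(\mathbf e^t)_{t\in\mathbb Z}$, put $\hat{\mathbf e}(\zeta)=\sum_t\mathbf e^t\zeta^t$. Integrals below are averages over $|\zeta|=1$. Call $Z$ a *multiplier* if $Z(\zeta)=\sum_{j\ne0}c_j(1-\zeta^j)$ with summable $c_j\ge0$. Part (i) of the next lemma is the classical Zames–Falb inequality [16–18].

**Lemma 3.** (i) *Let $\varphi$ be convex with $\varphi(0)=0$. Let $\mathbf e^t,\mathbf v^t$ be finitely supported, with $\mathbf v^t\in\partial\varphi(\mathbf e^t)$ for all $t$. For every multiplier $Z$,*
$$\int\operatorname{Re}\langle Z\hat{\mathbf v},\hat{\mathbf e}\rangle\ge0.$$
*If $\varphi$ has an $\ell$-Lipschitz gradient, this remains true with $\hat{\mathbf e}-\hat{\mathbf v}/\ell$ in place of $\hat{\mathbf e}$.*

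(ii) *The following two functions are multipliers:*
$$M=\frac d{1+\delta d},\qquad N=M+\frac{1+\zeta}2|M|^2.$$

**Proof.** (i) It suffices to take $Z=1-\zeta^j$. By Parseval's identity and convexity, the integral equals
$$\sum_t\langle\mathbf v^t,\mathbf e^t-\mathbf e^{t+j}\rangle\ge\sum_t\big(\varphi(\mathbf e^t)-\varphi(\mathbf e^{t+j})\big)=0.$$
In the smooth case, each convexity inequality improves by $\|\mathbf v^t-\mathbf v^{t+j}\|^2/(2\ell)$. These terms sum to $\ell^{-1}\int\operatorname{Re}\langle Z\hat{\mathbf v},\hat{\mathbf v}\rangle$.

(ii) Both functions have summable Fourier coefficients and vanish at $\zeta=1$. We must show that their coefficients of nonzero index are nonpositive. Those of $M$ are
$$M_0=\frac1{1+\delta},\qquad M_j=-\frac{\tau^{j-1}}{(1+\delta)^2}\quad(j\ge1),\qquad M_j=0\quad(j<0).$$
By (4.2), $|M|^2=(M+\bar M)/(1+2\delta)$. Hence $N_j\le0$ for $j\notin\{0,1\}$, and
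$$N_1=M_1+\frac{2M_0+M_1}{2(1+2\delta)}=-\frac1{2(1+\delta)^2}<0.\qquad\square$$

Given $\mathbf g^*\in\mathcal L^*$, define
$$\begin{aligned}
\mathcal S(\mathbf e)&=\alpha\sum_i\big[s_i(x^*+e_{(i)})-s_i(x^*)-\nabla s_i(x^*)\cdot e_{(i)}\big],\\
\mathcal R(\mathbf e)&=\alpha\sum_i\big[r_i(x^*+e_{(i)})-r_i(x^*)-g^*_{(i)}\cdot e_{(i)}\big].
\end{aligned}$$
Both functions attain their minimum value $0$ at $\mathbf e=0$. Their gradients and subgradients are taken in the weighted inner product. In that inner product, $\mathcal S$ is $\alpha\mu$-strongly convex and has an $\alpha L$-Lipschitz gradient.

**Lemma 4.** *Let $\mathbf e^t,\mathbf q^t$ be finitely supported, with $\mathbf q^t\in\partial\mathcal R(\mathbf e^t)$ for all $t\in\mathbb Z$. Put $\mathbf h^t=\nabla\mathcal S(\mathbf e^t)$ and*
$$\mathbf u^t=\mathbf e^t-2\mathbf e^{t-1}+\mathbf e^{t-2}+K(2\mathbf e^{t-1}-\mathbf e^{t-2})+\mathbf h^{t-1}-\mathbf h^{t-2}+\mathbf q^t-\mathbf q^{t-1}.\tag{4.3}$$
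*Then*
$$c\sum_t\big(\|\mathbf e^t-\mathbf e^{t-1}\|^2+\|\mathbf e^t_\perp\|^2\big)\le\sum_t\sum_{j\ge0}\tau^j\langle\mathbf u^t,\mathbf e^{t+j}\rangle.\tag{4.4}$$

**Proof.** By Lemma 1, $\mathcal S-\frac m2\|\cdot\|^2$ is convex with an $\ell$-Lipschitz gradient. Its gradient at $\mathbf e^t$ is $\mathbf v^t=\mathbf h^t-m\mathbf e^t$. Transforming (4.3) gives
$$\hat{\mathbf u}=\big[md+(1-m)d^2+(1-d^2)K\big]\hat{\mathbf e}+\zeta d\,\hat{\mathbf v}+d\,\hat{\mathbf q}.$$
Let $J=|1+\delta d|^2$, so that $JM=d+2\delta y$ and $J|M|^2=2y$. From (4.2),
$$J\operatorname{Re}N=y(3+2\delta-y)\ge(1+2\delta)y,\qquad J(N-\zeta M)=(1+2\delta)yd.$$
It follows that
$$\begin{aligned}
J\operatorname{Re}\big[\langle\zeta M\hat{\mathbf v},\hat{\mathbf e}\rangle-\langle N\hat{\mathbf v},\hat{\mathbf e}-\hat{\mathbf v}/\ell\rangle\big]
&\ge(1+2\delta)y\big(\|\hat{\mathbf v}\|^2/\ell-|d|\,\|\hat{\mathbf v}\|\|\hat{\mathbf e}\|\big)\\
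&\ge-\ell\big(\delta+\tfrac12\big)y^2\|\hat{\mathbf e}\|^2.
\end{aligned}$$
Since $W$ is convex, $\langle K\hat{\mathbf e},\hat{\mathbf e}\rangle=k\|\hat{\mathbf e}\|^2$ for some $k=k(\zeta)\in W$. Hence
$$\operatorname{Re}\Big\langle\frac{\hat{\mathbf u}}{1+\delta d},\hat{\mathbf e}\Big\rangle\ge\frac{\Psi(k)}J\|\hat{\mathbf e}\|^2+\operatorname{Re}\langle N\hat{\mathbf v},\hat{\mathbf e}-\hat{\mathbf v}/\ell\rangle+\operatorname{Re}\langle M\hat{\mathbf q},\hat{\mathbf e}\rangle.$$
The last two terms have nonnegative integrals by Lemma 3. The first term on the right is at least $c(\|d\hat{\mathbf e}\|^2+\|\hat{\mathbf e}_\perp\|^2)$, by Lemma 2 and Property 1(i). Finally, $(1+\delta d)^{-1}=(1-\tau)\sum_{j\ge0}\tau^j\zeta^j$. Integration gives (4.4). $\square$

From now on, the same letters refer to the trajectory of the algorithm:
$$\mathbf e^t=\mathbf x^t-\mathbf x^*,\qquad\mathbf h^t=\nabla\mathcal S(\mathbf e^t),\qquad\mathbf q^t=\alpha D^{-1}(\mathbf g^t-\mathbf g^*)\in\partial\mathcal R(\mathbf e^t).$$
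Here $\mathbf h^t=\alpha D^{-1}(\nabla\mathbf s(\mathbf x^t)-\nabla\mathbf s(\mathbf x^*))$. Define $\mathbf u^t$ by (4.3) for $t\ge2$. Since $\|D^{-1}\mathbf z^t-\mathbf x^t\|\le C\gamma^t\|\mathbf x^t\|$, equations (3.1) and (3.3) imply
$$\|\mathbf u^t\|\le C\gamma^t\big(\|\mathbf x^t\|+\|\mathbf x^{t-1}\|+\|\mathbf x^{t-2}\|\big),\tag{4.5}$$
$$\|\Pi(\mathbf q^t+\mathbf h^t)\|\le C\|\mathbf e^t-\mathbf e^{t-1}\|+C\gamma^t\big(\|\mathbf x^t\|+\|\mathbf x^{t-1}\|\big).\tag{4.6}$$
None of the constants depends on the choice of $\mathbf g^*$.

**Lemma 5.** *For $1\le t<T$, let $E_{t,T}=\max_{t<l\le T}\|\mathbf e^l\|$. Then*
$$\begin{aligned}
&E_{t,T}^2+\sum_{l=t+2}^T\|\mathbf e^l-\mathbf e^{l-1}\|^2+\sum_{l=t+1}^T\|\mathbf e^l_\perp\|^2\\
&\quad\le C\|\mathbf q^t\|\sum_{l=t+1}^T\tau^{l-t}\|\mathbf e_\perp^l\|+CE_{t,T}\Big(\|\Pi\mathbf q^t\|+\|\mathbf e^t\|+\|\mathbf e^{t-1}\|+\sum_{l=t+1}^T\|\mathbf u^l\|\Big).
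\end{aligned}\tag{4.7}$$

**Proof.** Keep $(\mathbf e^l,\mathbf q^l)$ for $t<l\le T$ and replace all other pairs by $(0,0)$. Lemma 4 applies because $0\in\partial\mathcal R(0)$.

Let $\tilde{\mathbf u}^l$ be the expression (4.3) for this truncated sequence. It vanishes for $l\le t$. For $l>T$ it is paired only with zeros in (4.4). For $t+3\le l\le T$ it equals $\mathbf u^l$. The remaining terms satisfy
$$\|\tilde{\mathbf u}^{t+1}-\mathbf u^{t+1}-\mathbf q^t\|\le C(\|\mathbf e^t\|+\|\mathbf e^{t-1}\|)$$
and, if $t+2\le T$, $\|\tilde{\mathbf u}^{t+2}-\mathbf u^{t+2}\|\le C\|\mathbf e^t\|$. Also,
$$\langle\mathbf q^t,\mathbf e^l\rangle\le\|\mathbf q^t\|\|\mathbf e^l_\perp\|+\|\Pi\mathbf q^t\|\|\mathbf e^l\|.$$
The jump at time $T+1$ contributes $\|\mathbf e^T\|^2$ to the sum on the left of (4.4). This proves (4.7) with $\|\mathbf e^T\|^2$ in place of $E_{t,T}^2$. The right side of (4.7) is nondecreasing in $T$, so it also bounds $E_{t,T}^2$. Adding the two bounds finishes the proof. $\square$

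Fix one $\mathbf g^*\in\mathcal L^*$ and put
$$\Delta=\|\mathbf e^0\|+\|\mathbf x^*\|+\|\nabla\mathbf s(\mathbf x^*)+\mathbf g^*\|,\qquad R_t^2=\|\mathbf e^t-\mathbf e^{t-1}\|^2+\|\mathbf e^t_\perp\|^2+\Delta^2\gamma^{2t}.$$

**Lemma 6.** *We have $\sup_t\|\mathbf x^t\|\le C\Delta$ and $\sum_{t\ge1}R_t^2\le C\Delta^2$.*

**Proof.** Corresponding rows of $\mathbf e^t$ and $\mathbf q^t$ have nonnegative inner product, by monotonicity of $\partial r_i$. Therefore
$$\|\mathbf e^t\|+\|\mathbf q^t\|\le C\|D^t\mathbf e^t+D\mathbf q^t\|.$$
By (3.2), the matrix on the right equals
$$\bar A\mathbf z^{t-1}+\tfrac12(A-I)\sum_{l<t}\mathbf z^l-D\mathbf h^{t-1}-D^t\mathbf x^*-\alpha\big(\nabla\mathbf s(\mathbf x^*)+\mathbf g^*\big).$$
Induction gives $\|\mathbf e^t\|+\|\mathbf q^t\|\le C_t\Delta$, where $C_t$ may also depend on $t$.

By (4.5), the right side of (4.7) is then at most $C_t'\Delta E_{t,T}+C\gamma^tE_{t,T}^2$. Fix $t$ so that $C\gamma^t\le1/2$. We obtain $E_{t,T}\le2C_t'\Delta$ for all $T$. Substituting this into (4.7) bounds the two sums. $\square$

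Define
$$\rho_t^2=\sum_{j\ge0}\tau^jR_{t+j}^2,\qquad S_t=\sum_{l\ge t}\rho_l^2,\qquad E_t=\sup_{l\ge t}\|\mathbf e^l\|,\qquad G_t=\min_{\mathbf g\in\mathcal L^*}\|\alpha D^{-1}(\mathbf g^t-\mathbf g)\|.$$
Note that $R_t\le\rho_t$ and $S_t\le(1-\tau)^{-1}\sum_{l\ge t}R_l^2<\infty$.

**Lemma 7.** *For all $t\ge1$,*
$$E_t^2+S_t\le C\big(G_t\rho_t+\rho_t^2\big).\tag{4.8}$$

**Proof.** Fix $t$. Keeping $\Delta$ unchanged, choose the reference subgradient in $\mathcal R$ and $\mathbf q$ so that $\|\mathbf q^t\|=G_t$. Lemma 6, (4.5) and (4.6) give
$$\sum_{l>t}\|\mathbf u^l\|\le CR_t,\qquad\|\Pi(\mathbf q^t+\mathbf h^t)\|\le CR_t,\qquad\|\Pi\mathbf q^t\|\le C(\|\mathbf e^t\|+R_t).\tag{4.9}$$
By strong convexity and the splitting $\mathbf e^t=\Pi\mathbf e^t+\mathbf e^t_\perp$,
$$\alpha\mu\|\mathbf e^t\|^2\le\langle\mathbf q^t+\mathbf h^t,\mathbf e^t\rangle\le CR_t\|\mathbf e^t\|+G_tR_t.$$
Thus $\|\mathbf e^t\|^2\le C(G_tR_t+R_t^2)$.

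Let $T\to\infty$ in (4.7). By (4.9) and the Cauchy–Schwarz inequality, its right side is at most
$$CG_t\rho_t+CE_{t+1}(\|\mathbf e^t\|+R_t)\le\tfrac12E_{t+1}^2+C(G_t\rho_t+\rho_t^2).$$
So its left side is at most $C(G_t\rho_t+\rho_t^2)$. The terms of $E_t^2+\sum_{l\ge t}R_l^2$ missing from that left side total at most $C(E_{t+1}^2+\|\mathbf e^t\|^2+R_t^2)$, which obeys the same bound. $\square$

**Proof of Theorem 1.** (i) By (4.3), (4.5) and Lemma 6,
$$\|\mathbf q^t-\mathbf q^{t-1}\|\le C(R_t+R_{t-1}).$$
Since $\sum R_t^2<\infty$, this gives $G_t=O(\sqrt t)$. Since $\sum\rho_t^2<\infty$, we have $\liminf\sqrt t\,\rho_t=0$. Hence $\liminf E_t=0$ by (4.8), and $E_t\to0$ because $E_t$ is nonincreasing. This way of handling possibly unbounded dual variables follows Boyle and Dykstra [20].

(ii) Choose $\bar x$ and $\eta>0$ so that all $r_i$ are bounded on the closed ball of radius $\eta$ about $\bar x$. The values $r_i(x^t_{(i)})$ are bounded below. Maximizing the subgradient inequality over the ball gives
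$$\eta|g^t_{(i)}|\le O(1)+g^t_{(i)}\cdot(x^*-\bar x)+|g^t_{(i)}|\,|x^t_{(i)}-x^*|.$$
Sum over $i$. By (3.3) and part (i), $\mathbf 1^T\mathbf g^t\to-\mathbf 1^T\nabla\mathbf s(\mathbf x^*)$, so $\mathbf g^t$ is bounded. Its cluster points lie in $\mathcal L^*$, because subdifferentials have closed graphs. Thus $G_t\to0$.

Now (4.8) gives $S_t^2=O(\rho_t^2)=O(S_t-S_{t+1})$. Unless $S_t$ reaches zero, $1/S_t$ therefore increases by at least a fixed positive amount at each step. Hence $S_t=O(1/t)$. It follows that some integer $l\in[t/2,t]$ has $\rho_l=O(1/t)$. For this $l$,
$$E_t^2\le E_l^2\le C(G_l\rho_l+\rho_l^2)=o(1/t).$$

(iii) For large $t$, Assumption 4 and (4.9) give $G_t\le CH(E_t+\rho_t)$. Substituting in (4.8) and using Young's inequality, we obtain
$$E_t^2+S_t\le C(1+H)^2\rho_t^2=C(1+H)^2(S_t-S_{t+1}),$$
where we may take $C\ge2$. Thus $S_{t+1}\le\big(1-C^{-1}(1+H)^{-2}\big)S_t$ and $E_t^2\le C(1+H)^2S_t$. $\square$

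#### 4.3.2 Proof of Theorem 2

We use one direction of the Schur–Cohn test.

**Lemma 8.** *Let $\sigma\in\mathbb R$, $k=a+\mathrm ib$ and $V=\sigma a+|k|^2$. If*
$$\Theta(\sigma,k):=3V^2-2V(2-\sigma)(\sigma+a)+(2-\sigma)^2b^2>0,$$
*then $\chi_{\sigma,k}$ has a root of modulus greater than $1$.*

**Proof.** The roots $\lambda_1,\lambda_2$ have product $v=1-\sigma-k$ and sum $u=1+v-k$. If both lie in the closed unit disc, then
$$|u-v\bar u|=\big|\lambda_1(1-|\lambda_2|^2)+\lambda_2(1-|\lambda_1|^2)\big|\le(|\lambda_1|+|\lambda_2|)(1-|v|)\le1-|v|^2.$$
On the other hand,
$$u-v\bar u=1-|v|^2-V-\mathrm i(2-\sigma)b,\qquad1-|v|^2=(2-\sigma)(\sigma+a)-V.$$
So $|u-v\bar u|^2-(1-|v|^2)^2=\Theta(\sigma,k)>0$, a contradiction. $\square$

**Proof of Theorem 2.** Let $n\ge4$ be even, let $\Sigma$ be the cyclic shift $(\Sigma x)_j=x_{j+1}$, and put $\epsilon=\sqrt{\beta/\theta}$. Take
$$A=(1-\theta)I+\tfrac\theta2\big[(1+\epsilon)\Sigma+(1-\epsilon)\Sigma^T\big].$$
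Then $K$ is normal, with eigenvalues
$$k=\tfrac\theta2(1-\cos\vartheta-\mathrm i\epsilon\sin\vartheta),\qquad\vartheta\in\tfrac{2\pi}n\mathbb Z.$$
They lie on the boundary of $\mathcal E(\theta,\beta)$, so $A$ has type $(\theta,\beta)$. The two coordinates evolve separately, with $\sigma=\alpha\mu$ and $\sigma=\alpha L$ in (3.4).

If $\sigma\ge\bar\sigma(\theta)$, take $\vartheta=\pi$, so that $k=\theta$. Then $\chi_{\sigma,k}(-1)=4-2\sigma-3\theta\le0$, so there is a real root at most $-1$.

If $0<\sigma\le\sigma_0$, take $\vartheta=2\pi/n$. As $n\to\infty$, we have $a\to0^+$ and $b^2=\beta a+O(a^2)$. Uniformly for $\sigma\in[0,\sigma_0]$,
$$\Theta(\sigma,k)=a(2-\sigma)\big[\beta(2-3\sigma)-2\sigma^2\big]+O(a^2).$$
Because $\sigma_0<\underline\sigma(\beta)$, one large $n$ makes this positive for all such $\sigma$. Lemma 8 applies.

In both cases $k\ne0$ and some root has $|\lambda_1|\ge1$. Start from the corresponding complex eigenvector. The first step multiplies it by $1-2k-\sigma=\lambda_1+\lambda_2-1$. This differs from $\lambda_2$, since $\chi_{\sigma,k}(1)=k\ne0$. Hence
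$$\mathbf x^{t+1}-\lambda_2\mathbf x^t=\lambda_1^t(\mathbf x^1-\lambda_2\mathbf x^0)\not\to0.$$
The real or the imaginary part is a real trajectory that does not tend to $\mathbf x^*=0$. By linearity, the initial points with $\mathbf x^t\to0$ form a proper subspace. $\square$

#### 4.3.3 Proof of Theorem 3

The reversible case follows from Theorem 1 and Property 1(iii). Let $A$ be nonreversible. We construct one problem that fails for small steps and another that fails for all remaining steps.

**1) An unstable matrix.** Choose $i,j$ with $w_iK_{ij}\ne w_jK_{ji}$. Let $\Gamma_0$ agree with $I$ except for the entries $(\Gamma_0)_{ij}=\mathrm i/2$ and $(\Gamma_0)_{ji}=-\mathrm i/2$. For $0<\epsilon<1$, the matrix
$$\Gamma=(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon\Gamma_0$$
is Hermitian and positive definite, with unit diagonal.

The eigenvalue $0$ of $K$ is simple. First-order perturbation shows that $K\circ\Gamma$ has an eigenvalue
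$$k=\tfrac\epsilon n\mathbf w^T(K\circ\Gamma_0)\mathbf 1+O(\epsilon^2),\qquad\operatorname{Im}k=\tfrac\epsilon{2n}(w_iK_{ij}-w_jK_{ji})+O(\epsilon^2).$$
Hence $\Theta(0,k)=4(\operatorname{Im}k)^2+O(\epsilon^3)>0$ for small $\epsilon$. Fix such an $\epsilon$.

The matrix $B=\bar A\circ\Gamma=D(I-K\circ\Gamma)D^{-1}$ is strictly diagonally dominant by columns, so it is invertible. Choose $\alpha_0>0$ so that for all $0<\alpha\le\alpha_0$ we have $\Theta(\alpha,k)>0$, and the matrices $I-\alpha D$ and $B-\alpha D(D^t)^{-1}$, $t\ge0$, are invertible.

**2) Small step sizes.** Take a basis $u_1,\dots,u_n$ of $\mathbb C^n\cong\mathbb R^{2n}$ with $u_i^*u_j=\Gamma_{ij}$. Let $s_i(x)=w_i|x|^2/2$, and let $r_i$ be the indicator of $\mathbb Cu_i$. Then $x^*=0$ and $0\in\mathcal L^*$.

Put $\xi_i^t=u_i^*z^t_{(i)}$. For $t\ge1$ we have $z_{(i)}^t=\xi_i^tu_i$ and $u_i^*g_{(i)}^t=0$. For $t\ge3$, equation (3.1) gives
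$$\xi^t=\big(2B-\alpha D(D^{t-1})^{-1}\big)\xi^{t-1}-\big(B-\alpha D(D^{t-2})^{-1}\big)\xi^{t-2}.$$
Let $\alpha\le\alpha_0$. The companion matrices $T_t$ of this recursion are invertible. They converge to a matrix $T$ whose spectrum includes the roots of $\chi_{\alpha,k}$. By Lemma 8, $T$ has an eigenvalue outside the closed unit disc.

Split vectors as $v=v_++v_-$, using the spectral subspaces of $T$ for $|\lambda|>1$ and $|\lambda|\le1$. In suitable norms on these subspaces, there are $b_+>b_->1$ with
$$|Tv_+|\ge b_+|v_+|,\qquad|Tv_-|\le b_-|v_-|.$$
For all large $t$, $T_t$ therefore preserves the cone $|v_-|\le|v_+|$, and on that cone it multiplies $|v_+|$ by at least $(b_++b_-)/2$. Since every $T_t$ is invertible, some pair $(\xi^1,\xi^2)$ produces an unbounded solution.

Every pair $(\xi^1,\xi^2)$ arises from some $\mathbf z^0$. To see this, put $\psi_i=u_i^*(A\mathbf z^0)_{(i)}$. The $n^2$ numbers $u_i^*z^0_{(j)}$ can be chosen freely, and each agent has an in-neighbor other than itself. So $(\xi^0,\psi)$ can be chosen freely. The first two steps give
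$$\xi^1=\psi-\alpha D\xi^0,\qquad\xi^2=\big(2B-\alpha D(D^1)^{-1}-\tfrac12I\big)\xi^1-\tfrac12(I-\alpha D)\xi^0,$$
and this map is invertible.

**3) Large step sizes.** On $\mathbb R$, take $s_i(x)=\Lambda w_ix^2/2$ and $r_i\equiv0$. Choose $0<c_0\le c_1$ with $c_0\le w_i/w_i^t\le c_1$ for all $i,t$, and put $Q=2c_1/c_0\ge2$. In the $\ell_1$ norm, $|\mathbf z^1|_1\ge(\alpha\Lambda c_0-1)|\mathbf z^0|_1$. If $|\mathbf z^{t-1}|_1\ge Q|\mathbf z^{t-2}|_1$, then (3.1) gives
$$|\mathbf z^t|_1\ge(\alpha\Lambda c_0/2-3)|\mathbf z^{t-1}|_1.$$
Choose $\Lambda$ with $\alpha_0\Lambda c_0/2-3\ge Q$. Every nonzero trajectory is then unbounded for all $\alpha\ge\alpha_0$.

The direct sum of the two problems has an unbounded trajectory for every $\alpha>0$. Its iterates are linear in $\mathbf z^0$, so the initial points of bounded trajectories form a proper subspace. $\square$

#### 4.3.4 Proof of Theorem 4

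We may assume $a<1$. Choose an integer $\nu\ge3$ with $a>\nu/(2\nu-2)$. Constants in this proof may also depend on $\nu$, but not on the small parameter $\eta\in(0,1)$.

Let $r_1$ be the support function of the compact convex set
$$\mathcal C=\{(u,v):|v|^\nu\le u\le1\}.$$
For now, let $r_i$ be the indicator of $\{x_2=0\}$ for $i\ge2$. Put $s_i(x)=\mu w_i|x|^2/2+b_i\cdot x$, where $b_2=-b_1=(\eta^\nu,\eta)$ and all other $b_i$ vanish. Then $x^*=0$ and $0\in\mathcal L^*$. Lemma 6 gives $\sup_t\|\mathbf x^t\|\le C\eta$.

Write $g^t_{(1)}=(u_t,v_t)\in\mathcal C$, and let $\xi_t$ be the second coordinate of $x^t_{(1)}$. The first step gives $v_1=\eta$. Set $v_0=\eta$. The first coordinate of (3.3) yields
$$|v_t|^\nu\le u_t\le C(\|\mathbf x^t\|+\|\mathbf x^{t-1}\|)\qquad(t\ge1).\tag{4.10}$$
Thus $u_t<1$ for small $\eta$. Since $x^t_{(1)}$ is normal to $\mathcal C$ at $(u_t,v_t)$, we have $|\xi_t|\le C|v_t|^{\nu-1}\|\mathbf x^t\|$. The iterates of all other agents have second coordinate zero. The first row of (3.1) therefore gives
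$$|v_t-v_{t-1}|\le C\sum_{j=0}^2|\xi_{t-j}|\le C\sum_{j=0}^2|v_{t-j}|^{\nu-1}\|\mathbf x^{t-j}\|\qquad(t\ge2).\tag{4.11}$$
For small $\eta$, the right side is at most $(|v_t|+|v_{t-1}|+|v_{t-2}|)/10$. If $0<v_{t-2}\le2v_{t-1}$, this implies $|v_t-v_{t-1}|\le\frac49v_{t-1}$. By induction, $v_t>0$ and $v_t/v_{t-1}\in[\frac12,2]$ for all $t$. The mean value theorem and (4.11) now give
$$v_t^{2-\nu}-v_{t-1}^{2-\nu}\le C\sum_{j=0}^2\|\mathbf x^{t-j}\|.$$

Suppose that $\|\mathbf x^t\|=O(t^{-a})$. Then $v_t^{2-\nu}=O(t^{1-a})$, while (4.10) gives $v_t^\nu=O(t^{-a})$. This is impossible, because
$$1=(v_t^{2-\nu})^\nu(v_t^\nu)^{\nu-2}=O\big(t^{\nu-a(2\nu-2)}\big)\to0.$$

It remains to make the subgradients bounded. Since $A_{11}<1$ and $|v_t|\le1$, the first row of (3.2) shows that $\sum_{l<t}w_1^l\xi_l$ is bounded. The other rows then show that $|g^t_{(i)}|\le\Lambda$ for some $\Lambda$, all $t$ and all $i\ge2$. Replace each indicator by $\Lambda|x_2|$. Equation (3.2) and the inclusion $\mathbf g^t\in\partial\mathbf r(\mathbf x^t)$ remain valid, so the trajectory is unchanged. The minimizer is still $0$. $\square$

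## 5. Examples

The examples in this section are analytic. No numerical experiments are reported.

### 5.1 Regularized regression and quadratic programming

Let each $r_i$ be convex and piecewise linear-quadratic, and let Assumptions 2–3 hold. This covers the $\ell_1$ norm, the Huber and hinge functions, indicators of polyhedra, and sums of these.

The graph of $\partial\mathbf r$ is then a finite union of polyhedra, and $\partial\mathbf r(\mathbf x^*)$ is a polyhedron [22, Propositions 12.30 and 10.21]. By Robinson's theorem [23], a mapping with such a graph is locally upper Lipschitz. That is, for $\mathbf x$ near $\mathbf x^*$, each $\mathbf g\in\partial\mathbf r(\mathbf x)$ lies within $H_1\|\mathbf x-\mathbf x^*\|$ of some $\mathbf g'\in\partial\mathbf r(\mathbf x^*)$, for a fixed $H_1$. Hoffman's bound [24] for the linear system defining $\mathcal L^*$ gives a fixed $H_2$ with
$$\operatorname{dist}(\mathbf g',\mathcal L^*)\le H_2\,|\mathbf 1^T(\nabla\mathbf s(\mathbf x^*)+\mathbf g')|.$$
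Assumption 4 follows, as in [6, Remark 2].

Hence, under (4.1), PG-ExtraPush converges linearly on $\ell_1$-regularized least squares and on quadratic programs with private linear constraints, provided the local Hessians are positive definite. The second class lies outside the bounded subgradient assumption of [1].

### 5.2 A directed ring and a nonconvex problem

The directed ring $A=(I+\Sigma)/2$ has type $(\frac12,\frac12)$. Condition (4.1) becomes
$$\alpha\mu\ge\frac{\sqrt{41}-3}8=0.4253\ldots,\qquad\alpha L<\frac54.$$
By the proof of Theorem 2, if $L/\mu\ge3$ and the ring is long and even, there is a quadratic problem on which no step size works.

We now show that quasi-strong convexity, meaning
$$(\nabla s_i(x)-\nabla s_i(x^*))\cdot(x-x^*)\ge\mu|x-x^*|^2,$$
cannot replace strong convexity in Theorem 1. The example is a cycle on roots of unity, a device used for the heavy-ball method in [21].

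Identify $\mathbb R^2$ with $\mathbb C$. Let $\alpha=1$, $r_i\equiv0$ and $\omega=e^{2\pi\mathrm i/n}$, with $n$ large. The vector $x^0_{(j)}=\omega^{12j}$ is an eigenvector of $K$ with eigenvalue $k=(1-\omega^{12})/4$. Put $\lambda=\omega^7$ and
$$F=1-\lambda-k\,\frac{2\lambda-1}{\lambda-1}=\frac37+\frac{\pi\mathrm i}{7n}+O(n^{-2}),$$
so that $\chi_{F,k}(\lambda)=0$. In polar coordinates, define
$$s(x)=|x|^2\psi(\arg x),\qquad\psi(\varphi)=\frac{\operatorname{Re}F}2+\frac{\operatorname{Im}F}n\sin n\varphi.$$
Then $\nabla s(x)=(2\psi+\mathrm i\psi')x$, which equals $Fx$ at every $n$th root of unity. Away from the origin, the Hessian in the polar frame is
$$\begin{pmatrix}2\psi&\psi'\\ \psi'&2\psi+\psi''\end{pmatrix}.$$
Its norm is at most $(3+\pi)/7+o(1)$, and $\nabla s(x)\cdot x\ge(3/7-o(1))|x|^2$. For large $n$ we may therefore take $\mu=0.427$ and $L=0.9$, and (4.1) holds.

Let $s_j(x)=s(x)+b_j\cdot x$ with $\mathbf b=A\mathbf x^0-(F+\lambda)\mathbf x^0$. The $b_j$ sum to zero, so the unique minimizer is $0$. The first step gives $\mathbf x^1=\lambda\mathbf x^0$, and (3.1) then gives $\mathbf x^t=\lambda^t\mathbf x^0$ for all $t$. The iterates do not converge.

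## 6. Conclusion

For strongly convex composite problems, (4.1) is exactly the set of step sizes for which PG-ExtraPush converges on all networks of a given type. Every nonreversible mixing matrix has problems on which small steps fail, and larger self-weights restore convergence on any strongly connected graph. Within the interval, the rate is linear under an error bound, and it has the sharp exponent $1/2$ for general finite-valued nonsmooth terms. A particular network may allow a wider interval than its type guarantees. That interval, the merely convex case and time-varying graphs are not treated here.
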